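# The Forecasting Cost of Recurring Level Shifts Under Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—A long-memory predictor gradually absorbs a level shift even if no alarm is raised, so it is unclear how much break detection can add to a forecast. We settle this question asymptotically for Gaussian noise whose level shifts on each day with a small probability $p$. For every eventually monotone shift signature and every shift law with finite variance, we determine the long-run excess squared error of the optimal forecaster, per shift, to within $O(\sqrt{\log(1/p)})$. It is the sum of a dating cost and a sizing cost. For a memory parameter $d<\frac12$, a shift costs asymptotically $[2+(1-2d)D]\log(1/p)$ innovation variances, where $D$ is the information dimension of its size, whereas linear forecasters pay a power of $1/p$. At $d=\frac12$ the cost freezes. Shifts of at most $\sqrt{2\pi}$ innovation standard deviations cost the optimal and the best linear forecaster the same to first order, and all larger shifts cost the optimal forecaster $2\log(1/p)$. We also find the crossover as $d\uparrow\frac12$ and the second-order term at the transition, which shows that the order of the general remainder is sharp.

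**Index Terms**—Long memory, structural breaks, nonlinear prediction, mutual information, information dimension, freezing transition.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $p,\ L,\ n$ | Shift probability, $L=\log(1/p)$, $n=\lfloor1/p\rfloor$. |
| $J_t,\ \delta,\ F$ | Shift on day $t$, size of a shift, law of the size. |
| $X_t,\ \mu_t$ | Whitened observation and its mean given the shifts. |
| $\psi_j,\ Q_k$ | Signature of a shift and its energy $\sum_{j<k}\psi_j^2$. |
| $d,\ \phi,\ \beta$ | Memory, autoregressive parameter, normalized size. |
| $e,\ e^{\rm lin}$ | Long-run excess errors of the optimal and best linear forecasters. |
| $\mathcal I,\ I_F,\ D_F$ | Information rate, scalar channel information, information dimension. |

## I. Introduction

A forecaster who faces occasional level shifts can let a linear filter absorb them, or can try to find each shift and correct for it. Nikseresht [1] studies the second option for load forecast errors with long memory. There, a shift enters the innovations through a signature that fades like $j^{-d}$. Theorem 2(iv) of [1] shows that a detector with threshold $A$ accumulates an excess squared error of about $2\log A$ innovation variances before its alarm, for every $d<\frac12$ and every shift size. Yet the ablation in the same paper finds that switching the detector off leaves the accuracy almost unchanged.

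These two findings raise a question. *When shifts keep arriving, what does each one cost the best possible forecaster, and when is that less than it costs a linear one?* Three lines of earlier work bear on it.

*Rare transitions.* For a finite Markov chain with rare transitions observed in white noise, the optimal filtering error has order $p\log(1/p)$ [2], [3]. For independent data with a piecewise constant real parameter, Merhav [4] showed that a change costs $\frac32$ times the logarithm of the sample size in code length. In these models the current level summarizes all earlier changes. Under long memory each past shift keeps its own fading effect, and the total energy of that effect is infinite.

*Level shifts and memory.* Chen and Tiao [5] compared random level-shift models with their linear approximations, and Varneskov and Perron [6] combined such shifts with long memory in forecasting. Optimal linear filters for scale-free noise are treated in [7]. Liang, Tartakovsky and Veeravalli [8] found the minimax delay for one fading change, under a condition that excludes the logarithmic information growth of $d=\frac12$. We know of no result on the error of the optimal nonlinear forecaster under recurring shifts and long memory.

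*Energy against entropy.* We use the link between estimation error and mutual information [9]–[11], two-part descriptions as in [4], and Rényi's information dimension [12], whose role in Gaussian estimation is studied in [13]. A minimum of energy and entropy also governs sparse signals with nearly orthogonal candidates [14] and the freezing of polymers on trees [15]. Here the candidates are strongly correlated, many shifts are superposed, and the forecaster is causal.

The paper makes three contributions.

1. *The cost of a shift.* One formula gives the optimal excess error, uniformly over eventually monotone signatures and over shift laws with a bounded second moment (Theorem 1).
2. *The value of nonlinear forecasting.* We evaluate the formula for all $0\le d\le\frac12$, allowing $d$ to depend on $p$, and characterize exactly when linear forecasts are asymptotically optimal (Theorem 2).
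3. *The freezing transition.* At $d=\frac12$ we express the cost through a Brownian minimum, with an error of order $\log\log(1/p)$ (Theorem 3).

Section II states the problem, Sections III and IV give the results, Section V works out examples and Section VI concludes. All proofs are in the supplementary material that follows.

## II. Problem Setting

On days $t=1,2,\dots$ we observe $r_t=\xi_t+J_1+\dots+J_t$. The noise satisfies $\Pi(B)\xi_t=\varepsilon_t$, where $B$ is the backshift operator, $\Pi(z)=\sum_j\pi_jz^j$ with $\pi_0=1$, and the $\varepsilon_t$ are independent standard normal variables. The innovation standard deviation is thus the unit of measurement. All series vanish for $t\le0$, which allows nonstationary noise.

Whitening gives
$$X_t=\Pi(B)r_t=\varepsilon_t+\mu_t,\qquad \mu_t=\sum_{k\le t}J_k\psi_{t-k},\qquad \psi_j=\pi_0+\dots+\pi_j. \tag{1}$$
The same model arises for stationary noise with an observed, shift-free infinite past. The sequence $\psi$ is the signature of [1].

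**Assumption 1 (Shifts).** $J_t=b_t\delta_t$, where $b_t$ is Bernoulli with mean $p$ and $\delta_t$ has a law $F$ with $F(\{0\})=0$ and $\mathbb E\delta^2<\infty$. All the variables $b_t,\delta_t,\varepsilon_t$ are independent.

**Assumption 2 (Signature).** There are $C_0$ and $j_0\ge1$ such that $|\psi_j|\le C_0$ for all $j$, and $\psi_j\ge\psi_{j+1}\ge0$ for $j\ge j_0$.

The main example is the ARFIMA$(1,d,0)$ model used for break dating in [1], with $\Pi(z)=(1-\phi z)(1-z)^d$, $|\phi|<1$ and $0\le d\le\frac12$. With $\psi^0_j=\prod_{i\le j}(1-d/i)$, we have for $j\ge1$
$$\psi_j=\psi^0_{j-1}\Big(1-\phi-\frac dj\Big),\qquad \psi_{j+1}-\psi_j=-\frac dj\,\psi^0_{j-1}\Big(1-\phi-\frac{1+d}{j+1}\Big). \tag{2}$$
Assumption 2 therefore holds uniformly in $d$, with $C_0=2$ and $j_0=\lceil2/(1-\phi)\rceil$.

Write $X^t=(X_1,\dots,X_t)$. Since $X_t-r_t$ is a function of the past, the smallest mean squared error of a one-step forecast of $r_t$ is $1+e_t$, where
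$$e_t=\mathbb E\operatorname{Var}(\mu_t\mid X^{t-1}).$$
The best affine forecast has error $1+e_t^{\rm lin}$. Both forecasters know the model, and neither sees the shifts. The optimal one is at least as good as every scheme that detects and corrects breaks.

Both sequences increase to limits $e\le e^{\rm lin}$. We call $e/p$ the *cost of a shift* and study it as $p\to0$, with $L=\log(1/p)$ and $n=\lfloor1/p\rfloor$.

## III. The Cost of a Shift

### A. From Forecast Errors to Information

The first step replaces the forecast error by the rate at which the data reveal the shifts.

**Lemma 1 (Error and information).** The sequences $e_t$ and $e_t^{\rm lin}$ are nondecreasing, and
$$\mathcal I:=\lim_{N\to\infty}\frac1NI(J^N;X^N)=\sup_mI(J_1;X^m).$$
Moreover,
$$2\mathcal I\le e\le\big(\sqrt{2\mathcal I}+C\sqrt p\big)^2, \tag{3}$$
where $C$ depends only on $\mathbb E\delta^2$, $C_0$ and $j_0$.

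This is a discrete form of Duncan's identity [9]. The loss from discrete sampling is small because the daily increments of $\mu_t$ have variance $O(p)$.

### B. Dating and Sizing

Let $Z$ be standard normal and independent of $\delta$, and define
$$\lambda(a)=\min_{1\le k\le n}\Big\{\tfrac12a^2Q_k+\log\frac nk\Big\},\qquad I_F(q)=I(\delta;\sqrt q\,\delta+Z). \tag{4}$$

**Theorem 1 (Cost of a shift).** Under Assumptions 1 and 2, as $p\to0$,
$$\frac ep=2\,\mathbb E\lambda(\delta)+2I_F(Q_n)+O(\sqrt L). \tag{5}$$
The remainder is uniform over all shift laws and signatures with given bounds on $\mathbb E\delta^2$, $C_0$ and $j_0$. In particular, both may depend on $p$.

The first term is the cost of dating. Placing a shift within a block of $k$ days takes $\log(n/k)$ nats and leaves the first $k$ days of its signature unexplained, at a price of $\frac12\delta^2Q_k$. The best resolution balances the two. The second term is the cost of learning the size during the roughly $n$ days before the next shift.

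The upper bound turns this reasoning into a description of the data. The lower bound uses a statistic that tests all resolutions at once. Its exponential moment stays bounded in the presence of all other shifts, because the data are pure noise until the first of them.

**Example 1 (A cap at each lag).** For $\phi=0$ and $d\le\frac12$, the sequence $j\psi_j^2$ is nondecreasing, so
$$2\lambda(\delta)=\sum_{j=1}^{n-1}\min\Big\{\delta^2\psi_j^2,\ \frac2j\Big\}+O(1+\delta^2).$$
Lag $j$ contributes the energy of the shift at that lag, capped at $2/j$.

## IV. Linear and Nonlinear Forecasts

In this section the noise is ARFIMA$(1,d,0)$, the parameter $\phi$ is fixed, and
$$\beta=\frac{(1-\phi)|\delta|}{\sqrt{2\pi}}.$$

### A. The Linear Benchmark

The linear error follows from the classical Kolmogorov–Szegő theory, and we record it for comparison.

**Proposition 1 (Linear forecasts).** Let $v=\operatorname{Var}J_1$ and $g(\omega)=|1-\phi e^{i\omega}|^2|1-e^{i\omega}|^{2d-2}$. Then
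$$\log(1+e^{\rm lin})=\frac1\pi\int_0^\pi\log\big(1+vg(\omega)\big)\,d\omega. \tag{6}$$
For fixed $F$ and $p\to0$, the following hold.

(i) For fixed $d<\frac12$, $\ e^{\rm lin}\sim(2\pi p\,\mathbb E\beta^2)^{1/(2-2d)}\big/\sin\frac{\pi}{2-2d}$.

(ii) If $(1-2d)L\to\kappa\in[0,\infty]$, then $e^{\rm lin}/(pL)\to2\,\mathbb E\beta^2\int_0^1e^{\kappa s}ds$, which is infinite for $\kappa=\infty$.

(iii) For $d=\frac12$, $\ e^{\rm lin}/p=2\,\mathbb E\beta^2L+O(1)$.

### B. When Detection Can Help

The information dimension of $F$ is $D_F=\lim_{x\to\infty}H(\lfloor x\delta\rfloor)/\log x$ when the limit exists. It equals $0$ for discrete laws and $1$ for laws with a density [12].

**Theorem 2 (Value of nonlinear forecasting).** Fix $F$ with information dimension $D_F$. Let $p\to0$, and let $d=d_p\in[0,\frac12]$ satisfy $(1-2d)L\to\kappa\in[0,\infty]$.

(i) With the integral read as $1$ when $\kappa=\infty$,
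$$\frac e{pL}=2\,\mathbb E\int_0^1\min\{1,\beta^2e^{\kappa s}\}\,ds+(1-2d)D_F+o(1). \tag{7}$$

(ii) The ratio $e^{\rm lin}/e$ diverges if $\kappa=\infty$ and has a finite limit otherwise. The limit is $1$ if and only if $\kappa<\infty$ and $\beta^2e^\kappa\le1$ almost surely.

Table I lists the cases with fixed $d$. For $d<\frac12$ the term $2L$ matches the error before an alarm found in [1], with $A=1/p$. Memory acts on the other term, because it limits how precisely a size can be learned. Since $e^{\kappa/2}\sim p^{d-1/2}$, part (ii) puts the boundary of linear optimality at
$$(1-\phi)\,|\delta|\,p^{\,d-1/2}=\sqrt{2\pi}.$$

**Table I. Leading term of the cost of a shift**

| Memory | Optimal forecaster | Best linear forecaster |
|---|---|---|
| $0\le d<\frac12$ | $[2+(1-2d)D_F]\,L$ | constant $\times\ p^{-(1-2d)/(2-2d)}$ |
| $d=\frac12$ | $2\,\mathbb E\min\{1,\beta^2\}\,L$ | $2\,\mathbb E\beta^2\,L$ |

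### C. The Freezing Transition

At $d=\frac12$ and $\beta=1$ all resolutions in (4) are equally good up to a constant, so the noise decides among them. The next result measures this effect.

**Theorem 3 (Freezing).** Let $d=\frac12$, let $|\delta|$ be constant, and let $W$ be a standard Brownian motion. Uniformly for $\beta$ in a bounded set,
$$\frac e{2p}=L+\mathbb E\min_{0\le s\le L}\big\{(\beta^2-1)s+\sqrt2\,\beta W_s\big\}+O(\log L). \tag{8}$$
For fixed $\beta$, the gain per shift over the best linear forecaster is therefore
$$\frac{e^{\rm lin}-e}{p}=O(\log L)+\begin{cases}0,&\beta<1,\\ 4\sqrt{L/\pi},&\beta=1,\\ 2(\beta^2-1)L,&\beta>1.\end{cases} \tag{9}$$

For the upper bound, the resolution of each shift is chosen after looking at the noise that follows it. The transition has width of order $L^{-1/2}$ in $\beta$. At $\beta=1$ the main terms of (5) sum to $2L+O(1)$, while (8) gives $e/p=2L-4\sqrt{L/\pi}+O(\log L)$. The order of the remainder in Theorem 1 is thus sharp.

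## V. Case Studies

**Example 2 (Gaussian shifts).** The detector of [1] places a Gaussian prior on the size. If the sizes follow that prior and $d<\frac12$, a shift costs $(3-2d)L$ to first order, whatever the variance. At $d=0$ this is twice the code length in [4]. Sizes drawn from a finite set cost $2L$.

**Example 3 (Flicker noise).** Let $d=\frac12$, $\phi=0$ and $\delta\sim\mathcal N(0,2\pi)$. Then $\mathbb E\beta^2=1$ and $\mathbb E\min\{1,\beta^2\}=1-\sqrt{2/\pi}\,\exp(-\frac12)\approx0.52$. In the limit, nonlinear forecasting removes 48% of the excess error of the best linear forecaster. With shifts of size $\pm2$ it removes a vanishing fraction.

**Example 4 (Range of the asymptotics).** For New England, [1] reports $d=0.10$, $\phi=0.50$ and four breaks in 5175 days. Take this rate and, for illustration, standard normal sizes. The leading term of $e^{\rm lin}$ is about $0.009$, and that of $e$ is about $0.016$. Since $e\le e^{\rm lin}$, the leading term of $e$ is not yet accurate at this rate. Here the linear benchmark already leaves only about 1% of the innovation variance for any detector to recover.

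## VI. Conclusion

The forecasting cost of a rare level shift is the cost of dating it plus the cost of sizing it. For fixed $d<\frac12$, nonlinear forecasting reduces this cost from a power of $1/p$ to a logarithm, whose coefficient depends on the memory through the information dimension of the size. Near $d=\frac12$ the advantage shrinks to a constant factor, and below an explicit shift size it disappears to first order.

The results assume Gaussian noise, independent shifts and a known model. They concern the conditional mean, for which we give no efficient algorithm. Whether a practical detector such as that of [1] can be modified to attain (7) remains open.

---

# Supplementary Material

## S-I. Proofs

Throughout, $p$ is small enough, and $C$ denotes a constant that may change from line to line. In Subsections A to F it depends only on bounds for $\mathbb E\delta^2$, $C_0$ and $j_0$.

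### A. Standard Facts

**(F1)** Let $\zeta$ have finite variance, $Y_s=\sqrt s\,\zeta+Z$ and $M(s)=\mathbb E\operatorname{Var}(\zeta\mid Y_s)$. Then $M$ is continuous and nonincreasing, $M(s)\le\min\{\operatorname{Var}\zeta,1/s\}$, and by [10], [11],
$$I(\zeta;Y_q)=\frac12\int_0^qM(s)\,ds,\qquad M'(s)=-\mathbb E\big[\operatorname{Var}(\zeta\mid Y_s)^2\big]\quad(s>0).$$
Jensen's inequality gives $-M'\le\mathbb E(\zeta-\mathbb E\zeta)^4$. Hence $\operatorname{Var}\zeta-2I(\zeta;Y_1)\le\mathbb E(\zeta-\mathbb E\zeta)^4$.

**(F2)** A nonnegative integer variable with mean $x$ has entropy at most $(1+x)\log(1+x)-x\log x$. This is at most $1+\log(1+x)$, and for $x\le1$ it is at most $x\log(1/x)+2x$.

**(F3)** For bounded $T$, the Donsker–Varadhan inequality gives $D(P\|P')\ge\mathbb E_PT-\log\mathbb E_{P'}\exp T$.

**(F4)** For positive semidefinite $K$ and $K'$, $\ \log\det(I+K+K')\le\operatorname{tr}K+\log\det(I+K')$.

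Assumption 2 and the definitions also give
$$\sum_j|\pi_j|\le C,\qquad 1\le Q_n\le Cn,\qquad \psi_k^2\le\frac{2Q_k}k\quad(k\ge2j_0), \tag{S1}$$
$$\lambda(a)\le L+\tfrac12a^2,\qquad I_F(Q_n)\le\tfrac12\log(1+Q_n\mathbb E\delta^2)\le CL. \tag{S2}$$

### B. Lemma 1 (Error and Information)

If $J_1$ is revealed, its contribution can be subtracted from all observations. The first observation becomes independent noise, and the others follow model (1) started one day later. Revealing a variable cannot increase the error, so $e_t\ge e_{t-1}$. The same argument applies to affine forecasts. With the chain rule, it also gives
$$I(J^N;X^N)=\sum_{k=1}^NI(J_k;X^N\mid J^{k-1})=\sum_{m=1}^NI(J_1;X^m).$$
The summands are nondecreasing, which proves the formula for $\mathcal I$.

The chain rule in the observations gives $I(J^N;X^N)=\sum_{t\le N}i_t$, where $i_t=I(\mu_t;X_t\mid X^{t-1})$. Put $f_t=\mathbb E\operatorname{Var}(\mu_t\mid X^t)$. Applying (F1) to the conditional law of $\mu_t$ given $X^{t-1}$ yields $f_t\le2i_t\le e_t$.

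By (S1), $\operatorname{Var}(\mu_{t+1}-\mu_t)\le p\,\mathbb E\delta^2\sum_j\pi_j^2\le Cp$. Forecasting $\mu_{t+1}$ by $\mathbb E[\mu_t\mid X^t]+\mathbb E(\mu_{t+1}-\mu_t)$ shows that $\sqrt{e_{t+1}}\le\sqrt{f_t}+C\sqrt p$. Averaging the bounds $(\sqrt{e_{t+1}}-C\sqrt p)_+^2\le2i_t\le e_t$ over $t$ proves (3). ∎

### C. A Test for the First Shift

Set $m=\lfloor1/(pL)\rfloor$. For $a\in\mathbb R$ define
$$\Lambda_k^a=\exp\Big(a\sum_{j<k}\psi_jX_{j+1}-\tfrac12a^2Q_k\Big),\qquad T^a=\min\Big\{\log m,\ \min_{1\le k\le m}\Big[\log\Lambda_k^a+\log\frac mk\Big]\Big\}.$$

**Lemma S1.** Let $\bar P$ be the law of $X^m$. For a set $S$ with $F(S)>0$, let $P_S$ be its law given $b_1=1$ and $\delta_1\in S$. Let $\mathbb E_S^\circ$ denote expectation given, in addition, $b_2=\dots=b_m=0$. Then for every $a$,
$$D(P_S\|\bar P)\ge\mathbb E_S^\circ T^a-3.$$

*Proof.* Let $K$ be the number of shift-free days at the start, capped at $m$. Each value $k<m$ has probability at most $p$. On $\{K=0\}$ we use $\exp T^a\le m$. On $\{K=k\}$ with $k\ge1$ we use $\exp T^a\le\Lambda_k^a\,m/k$. On that event the first $k$ observations are pure noise, so $\Lambda_k^a$ has conditional mean one. Hence
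$$\mathbb E_{\bar P}\exp T^a\le pm\Big(1+\sum_{k=1}^{m-1}\frac1k\Big)+1\le\frac{2+L}L+1\le3.$$
The positive part $T_+^a$ lies in $[0,L]$ and satisfies $\mathbb E_{\bar P}\exp T_+^a\le4$.

Under $P_S$ there is no further shift up to day $m$ with probability at least $1-1/L$. So $\mathbb E_{P_S}T_+^a\ge(1-1/L)\,\mathbb E_S^\circ T_+^a\ge\mathbb E_S^\circ T^a-1$, and (F3) applied to $T_+^a$ completes the proof. ∎

### D. Block Descriptions

Suppose that every shift is assigned a class $c$ from a countable set, and that class $c$ has an amplitude $a_c$ and a resolution $k_c\le n$. The assignment may depend on the noise. We require only that a shift has class $c$ with a probability $q_c$ that does not depend on its day.

For each class, divide the days into consecutive blocks of length $k_c$. Let $U$ list, for each class and each of its blocks contained in $[1,N]$, the number of shifts of that class in that block.

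Consider a shift on day $\nu$ with amplitude $a$ and resolution $k$, whose block ends on day $\nu+\ell$, where $0\le\ell<k$. Its *surrogate* is the sequence $a\psi_{t-\nu-\ell}\mathbf 1\{t\ge\nu+\ell+k\}$. The difference between $a\psi_{t-\nu}$ and the surrogate is $a\rho_{t-\nu}$, where
$$\rho_j=\psi_j\quad(0\le j<k+\ell),\qquad \rho_j=\psi_j-\psi_{j-\ell}\quad(j\ge k+\ell). \tag{S3}$$
Let $\hat\mu$ be the sum of all surrogates, restricted to $[1,N]$, and let $R=\mu^N-\hat\mu$. Write $h$ for differential entropy.

**Lemma S2.** With $H(c)=-\sum_cq_c\log q_c$,
$$I(J^N;X^N)\le Np\Big[H(c)+\mathbb E\log\frac n{k_c}+3\Big]+h(\varepsilon^N+R)-h(\varepsilon^N).$$

*Proof.* A shift whose block ends after day $N$ has a surrogate that vanishes on $[1,N]$. Thus $\hat\mu$ is a function of $U$, and
$$h(X^N)\le H(U)+h(X^N-\hat\mu\mid U)\le H(U)+h(\varepsilon^N+R).$$
Class $c$ contributes at most $N/k_c$ counts, each with mean $k_cpq_c\le1$. Subadditivity of entropy and (F2) give
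$$H(U)\le Np\sum_cq_c\Big[\log\frac1{k_cpq_c}+2\Big].$$
Now use $1/p\le2n$ and $I(J^N;X^N)=h(X^N)-h(\varepsilon^N)$. ∎

### E. Small Errors in the Sizes

A small error in a size may still have infinite energy. The next lemma shows that such errors carry little information. Let $\Psi$ be the $N\times N$ lower triangular Toeplitz matrix of $\psi$.

**Lemma S3.** $\ \log\det\big(I+2pQ_n^{-1}\Psi\Psi^\top\big)\le CNp$.

*Proof.* Write $\psi=\psi'+\psi''$ with $\psi''_j=\psi_{\max(j,n)}$, and let $\Psi'$ and $\Psi''$ be the corresponding matrices. By (S1), $\|\psi'\|^2\le2Q_n+2n\psi_n^2\le6Q_n$.

Let $\Sigma$ be the lower triangular matrix of ones. Then $\Psi''=\Sigma G$, where $G$ is the Toeplitz matrix of the increments of $\psi''$. By monotonicity, these increments have $\ell^1$ norm at most $2\psi_n$, so $\|G\|\le2\psi_n$. Therefore
$$\Psi\Psi^\top\preceq2\Psi'\Psi'^\top+8\psi_n^2\Sigma\Sigma^\top.$$
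By (F4), the log-determinant is at most $24Np+\log\det(I+w\Sigma\Sigma^\top)$, where $w=16p\psi_n^2/Q_n\le64p^2$.

The matrix $I+w\Sigma\Sigma^\top$ is the covariance of a random walk observed in unit noise. Its determinant is $\prod_{t\le N}(1+P_t)$, where $P_1=w$ and $P_{t+1}=w+P_t/(1+P_t)$ are the Kalman prediction variances. By induction, $P_t\le w+\sqrt w\le Cp$. ∎

### F. Theorem 1 (Cost of a Shift)

We prove that
$$\mathbb E\lambda(\delta)+I_F(Q_n)-C\sqrt L\ \le\ \frac{\mathcal I}p\ \le\ \mathbb E\lambda(\delta)+I_F(Q_n)+C\log L. \tag{S4}$$
By (S2) this gives $\mathcal I\le CpL$. Lemma 1 then yields $0\le e-2\mathcal I\le Cp\sqrt L$, and (5) follows.

*Lower bound.* Round $\delta$ toward zero to a point $\check\delta$ of the grid $\{0\}\cup\{\pm p(1+1/L)^i:i\ge0\}$. The index $i$, set to zero when $\check\delta=0$, has mean at most $CL^2$. So $H(\check\delta)\le C\log L$ by (F2). Also
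$$\lambda(\check\delta)\ge(1-2/L)\lambda(\delta)-C. \tag{S5}$$
For $|\delta|\ge p$ this follows from $\check\delta^2\ge(1-2/L)\delta^2$. For $|\delta|<p$ it follows from $\lambda(\delta)\le\frac12p^2Q_n\le C$.

Let $S_a=\{\delta:\check\delta=a\}$. Apply the chain rule to $(b_1,b_1\check\delta_1)$, which is a function of $J_1$, and drop the nonnegative divergence that belongs to $b_1=0$. This gives
$$\frac{\mathcal I}p\ge\frac{I(J_1;X^m)}p\ge\sum_aF(S_a)\,D(P_{S_a}\|\bar P)+I(\delta_1;X^m\mid\check\delta_1,\,b_1=1). \tag{S6}$$

Consider the sum in (S6). Under $\mathbb E^\circ_{S_a}$ we have $a\delta_1\ge a^2$, so
$$\log\Lambda_k^a\ge\tfrac12a^2Q_k+W(a^2Q_k)$$
for a Brownian motion $W$ in which the noise is embedded. Let $\eta=L^{-1/2}$. The variable $Y=\sup_{s\ge0}(-W_s-\eta s/2)$ is exponential with mean $1/\eta$, and $\log\Lambda_k^a\ge(1-\eta)\frac12a^2Q_k-Y$ for all $k$. Hence
$$T^a\ge(1-\eta)\min\Big\{\log m,\ \min_{k\le m}\Big[\tfrac12a^2Q_k+\log\frac mk\Big]\Big\}-Y.$$
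The outer minimum is at least $\lambda(a)-\frac12a^2-\log(n/m)$, and $n/m\le2L$. By Lemma S1, (S2) and (S5), the sum in (S6) is at least $\mathbb E\lambda(\delta)-C\sqrt L$.

For the last term of (S6), work given $b_1=1$, and let $V$ be the indicator of $b_2=\dots=b_m=0$. This variable is independent of $\delta_1$. Given $V=1$, the information about $\delta_1$ in $X^m$ is $I_F(Q_m)$. Therefore
$$I(\delta_1;X^m\mid\check\delta_1)\ge I(\delta_1;X^m\mid V)-H(V)-H(\check\delta)\ge(1-1/L)\,I_F(Q_m)-C\log L.$$
By (S1), $Q_n\le Q_m+n\psi_m^2\le CLQ_m$. By (F1), $I_F(Q_n)-I_F(Q_m)\le\frac12\log(Q_n/Q_m)\le C\log L$. Together with (S2), this proves the lower bound in (S4).

*Upper bound.* Let $\epsilon=(LQ_n)^{-1/2}$, and round $\delta$ toward zero to a multiple $\hat\delta$ of $\epsilon$. Put $Y=\delta+Z/\sqrt{Q_n}$. The integer $\hat\delta/\epsilon-\lfloor Y/\epsilon\rfloor$ has mean absolute value at most $2+\sqrt L$, so (F2) gives
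$$H(\hat\delta)\le I(\delta;Y)+H(\hat\delta\mid Y)\le I_F(Q_n)+C\log L. \tag{S7}$$

Take $\hat\delta$ as both the class and the amplitude. For amplitude $a$, choose the resolution $k$ that minimizes $\frac12a^2Q_k+\log(n/k)$ over $j_0\le k\le n$. The minimum is at most $\lambda(a)+Ca^2$, and $\lambda(\hat\delta)\le\lambda(\delta)$.

If $k>j_0$, comparison with $k-1$ gives $\frac12a^2\psi_{k-1}^2\le1/(k-1)$, so that $ka^2\psi_k^2\le4$. If $k=j_0$, then $ka^2\psi_k^2\le Ca^2$. By (S3) and monotonicity,
$$\|\rho\|^2\le Q_k+\ell\psi_k^2+\psi_k\sum_{j\ge k}(\psi_j-\psi_{j+\ell})\le Q_k+2k\psi_k^2.$$
Consequently
$$\tfrac12a^2\|\rho\|^2+\log\frac nk\le\lambda(a)+C(1+a^2). \tag{S8}$$

The residual is $R=\sum_\nu R_\nu$, where for $t\ge\nu$
$$R_\nu(t)=b_\nu\big[\hat\delta_\nu\rho_{t-\nu}+(\delta_\nu-\hat\delta_\nu)\psi_{t-\nu}\big],$$
and $\rho$ depends on $\nu$ and $\hat\delta_\nu$. Each $R_\nu$ is a function of $J_\nu$. These vectors are thus independent of one another and of the noise. The inequality $(x+y)(x+y)^\top\preceq(1+1/L)xx^\top+(1+L)yy^\top$ gives
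$$\operatorname{Cov}R\preceq(1+1/L)K+(1+L)p\epsilon^2\Psi\Psi^\top,\qquad \operatorname{tr}K\le\sum_{\nu\le N}p\,\mathbb E\big[\hat\delta_\nu^2\|\rho\|^2\big].$$
Here $(1+L)p\epsilon^2\le2p/Q_n$. Since the Gaussian law maximizes entropy for a given covariance, (F4) and Lemma S3 yield
$$h(\varepsilon^N+R)-h(\varepsilon^N)\le\tfrac12\log\det(I+\operatorname{Cov}R)\le\tfrac12(1+1/L)\operatorname{tr}K+CNp.$$
By (S8) and (S2), $\operatorname{tr}K\le CNpL$, so the factor $1+1/L$ adds at most $CNp$. Inserting this bound, (S7) and (S8) into Lemma S2 proves the upper bound in (S4). ∎

### G. Proposition 1 (Linear Forecasts)

The covariance of $X^N$ is $I+v\Psi\Psi^\top$, and its determinant is $\prod_{t\le N}(1+e_t^{\rm lin})$. Let $\Delta$ and $\Phi$ be the lower triangular Toeplitz matrices of $(1-z)^{1-d}$ and $1-\phi z$. Since $\Psi=\Delta^{-1}\Phi$ and $\det\Delta=1$, the determinant equals $\det(\Delta\Delta^\top+v\Phi\Phi^\top)$.

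Both symbols have summable coefficients, and the eigenvalues of this matrix stay in a compact subset of $(0,\infty)$. By Szegő's theorem for sums and products of Toeplitz matrices [16], its log-determinant divided by $N$ converges to the mean over the unit circle of
$$\log\big(|1-z|^{2-2d}+v|1-\phi z|^2\big).$$
The mean of $\log|1-z|$ is zero, which proves (6).

Uniformly in $d$, we have $g(\omega)\asymp\omega^{2d-2}$ and $g(\omega)=(1-\phi)^2\omega^{2d-2}(1+O(\omega^2))$. Also $v(1-\phi)^2=2\pi p\,\mathbb E\beta^2(1+O(p))$.

*(i)* Put $\alpha=2-2d>1$ and substitute $\omega=[v(1-\phi)^2]^{1/\alpha}x$. Dominated convergence and $\int_0^\infty\log(1+x^{-\alpha})\,dx=\pi/\sin(\pi/\alpha)$ give the claim.

*(ii)* Let $\kappa<\infty$. On $(0,p]$ we have $vg\le C(p/\omega)^2$, and on $[p,\pi]$ we have $vg\le Cp/\omega$. So the interval $(0,pL]$ contributes $O(p\log L)$ to (6). On $[pL,\pi]$ we have $vg=O(1/L)$, so the logarithm can be linearized. The substitution $\omega=p^s$ gives $\int_{pL}^1\omega^{2d-2}d\omega\sim L\int_0^1e^{\kappa s}ds$, which proves the claim.

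If $\kappa=\infty$, then for each finite $\kappa'$ we eventually have $g(\omega)\ge c\,\omega^{-1-\kappa'/L}$ on $(0,1]$, with $c>0$ independent of $\kappa'$. Apply the same computation and let $\kappa'\to\infty$.

*(iii)* Replacing $g$ by $(1-\phi)^2/\omega$ changes (6) by $O(p)$. It remains to use $\int_0^\pi\log(1+x/\omega)\,d\omega=x\log(1/x)+O(x)$ as $x\downarrow0$. ∎

### H. Theorem 2 (Value of Nonlinear Forecasting)

By (2), uniformly in $d\in[0,\frac12]$,
$$\psi_j^2=\frac{(1-\phi)^2}{\Gamma(1-d)^2}\,j^{-2d}\big(1+O(1/j)\big). \tag{S9}$$

*Dating cost.* If $\kappa<\infty$, then $\Gamma(1-d)^2\to\pi$. For each $\delta$, uniformly in $k\le n$,
$$\frac{\delta^2Q_k}{2L}=\beta^2\int_0^{(\log k)/L}e^{\kappa s}ds+o(1).$$
Since $\beta^2e^{\kappa s}$ is nondecreasing in $s$,
$$\frac{\lambda(\delta)}L\to\min_{0\le u\le1}\Big\{\int_0^u\beta^2e^{\kappa s}ds+1-u\Big\}=\int_0^1\min\{1,\beta^2e^{\kappa s}\}\,ds.$$
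If $\kappa=\infty$, then (S9) gives $Q_{\lceil p^{-u}\rceil}/L\to\infty$ for every $u\in(0,1)$. For $\delta\ne0$ the minimizer in (4) is then eventually at most $\lceil p^{-u}\rceil$, so $\lambda(\delta)/L\to1$. In both cases the expectations converge, by (S2) and dominated convergence.

*Sizing cost.* Let $K=\lfloor\sqrt q\,\delta\rfloor$ and $Y=\sqrt q\,\delta+Z$. Then
$$I_F(q)=H(K)-H(K\mid Y)+I(\delta;Y\mid K).$$
The second term is bounded, by (F2) applied to $K-\lfloor Y\rfloor$. The third is at most $\frac12\log2$. Hence $2I_F(q)=D_F\log q+o(\log q)$ as $q\to\infty$. By (S9), $\log Q_n=(1-2d)L+O(\log L)$, and Theorem 1 gives (7).

*Comparison.* If $\kappa=\infty$, then $e=O(pL)$ while $e^{\rm lin}/(pL)\to\infty$. If $\kappa<\infty$, then $1-2d\to0$, and Proposition 1(ii) gives
$$\frac{e^{\rm lin}}e\to\frac{\mathbb E\int_0^1\beta^2e^{\kappa s}ds}{\mathbb E\int_0^1\min\{1,\beta^2e^{\kappa s}\}\,ds}.$$
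This limit is $1$ exactly when $\beta^2e^\kappa\le1$ almost surely. ∎

### I. Theorem 3 (Freezing)

Constants now depend on $\phi$ and on the bound for $\beta$. Let $\mathcal M$ denote the expected minimum in (8). By (2),
$$|\psi_j|\le C(1+j)^{-1/2},\qquad|\psi_{j+1}-\psi_j|\le C(1+j)^{-3/2}. \tag{S10}$$
Put $s_k=\pi Q_k/(1-\phi)^2$, so that $s_k=\log k+O(1)$ by (S9). For a shift of size $\delta$ on day $\nu$, embedding the noise in a Brownian motion gives, jointly in $k$,
$$\Gamma_k:=\delta\sum_{j<k}\psi_j\varepsilon_{\nu+j}+\tfrac12\delta^2Q_k+\log\frac nk=L+(\beta^2-1)s_k+\sqrt2\,\beta W(s_k)+O(1). \tag{S11}$$
We also use the envelope $w_j=\min\{(1+j)^{-1/2},\,n(1+j)^{-3/2}\}$, which satisfies
$$\sum_jw_j\le C\sqrt n,\qquad\sum_jw_j^2\le CL,\qquad\sum_jw_j^4\le C. \tag{S12}$$

*Step 1: $e=2\mathcal I+O(p)$.* For $t>n$, let $\check\mu_t$ be the mean of the previous $n$ observations, plus the constant that centers $\mu_t-\check\mu_t$. This difference is a sum of independent centered terms. Its Gaussian part has variance $1/n$. The coefficient of $J_{t-j}-\mathbb EJ_1$ is $\psi_j-n^{-1}\sum_{i=1}^n\psi_{j-i}$, where $\psi$ vanishes at negative indices.

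By (S10) this coefficient is at most $Cw_j$ in absolute value, as one checks separately for $j\le2n$ and $j>2n$. Hence (S12) gives $\mathbb E(\mu_t-\check\mu_t)^4\le C(pL)^2+Cp\le Cp$. Applying (F1) conditionally on $X^{t-1}$, and then the contraction of conditional expectation in $L^4$, yields
$$0\le e_t-2i_t\le\mathbb E\big(\mu_t-\mathbb E[\mu_t\mid X^{t-1}]\big)^4\le16\,\mathbb E(\mu_t-\check\mu_t)^4\le Cp.$$
Averaging over $t$ completes the step.

*Step 2: lower bound for $\mathcal I$.* The law $F$ has at most two atoms, and
$$\mathcal I\ge I(J_1;X^m)\ge p\sum_aF(\{a\})\,D(P_{\{a\}}\|\bar P).$$
Under $\mathbb E^\circ_{\{a\}}$, we have $\log\Lambda_k^a+\log(m/k)=\Gamma_k-\log(n/m)$. Moreover $s_m\le L$ for small $p$, and the cap $\log m=L-O(\log L)$ in $T^a$ corresponds to the time $s=0$ in (8). So (S11) gives $\mathbb E^\circ_{\{a\}}T^a\ge L+\mathcal M-C\log L$. By Lemma S1,
$$\mathcal I/p\ge L+\mathcal M-C\log L.$$

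*Step 3: upper bound for $\mathcal I$.* Give each shift its true amplitude, and give it the resolution $k$ that minimizes its own $\Gamma_k$ over the powers of two up to $n$. There are $O(L)$ classes, so $H(c)\le C\log L$. Comparing with the standard normal density gives
$$h(\varepsilon^N+R)-h(\varepsilon^N)\le\mathbb E\big[\langle\varepsilon^N,R\rangle+\tfrac12\|R\|^2\big],$$
which holds although $R$ now depends on the noise. Here $R=\sum_\nu R_\nu$ with $R_\nu(t)=J_\nu\rho_{t-\nu}$ for $t\ge\nu$.

By (S3) and (S10), $|\rho_j|\le Cw_j$ for every resolution and offset. This bound is deterministic, so the independence of the $b_\nu$ and (S12) give
$$\sum_{\nu\ne\nu'}\mathbb E\big|\langle R_\nu,R_{\nu'}\rangle\big|\le CNp^2\Big(\sum_jw_j\Big)^2\le CNp.$$

Next split $\rho$ into its first $k$ entries, which equal those of $\psi$, and the remaining tail. By (S10) the tail has norm at most $C$. For a given day there are $O(L)$ possible tails. Their inner products with the noise are centered Gaussian variables of bounded variance, so the largest absolute value has mean $O(\sqrt{\log L})$. For $\nu\le N-n$ it follows that
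$$\mathbb E\Big[\langle\varepsilon^N,R_\nu\rangle+\tfrac12\|R_\nu\|^2\Big]+p\,\mathbb E\log\frac n{k_c}\le p\Big[\mathbb E\min_{k=2^i\le n}\Gamma_k+C\sqrt{\log L}\Big].$$
The last $n$ days contribute an amount that stays bounded as $N\to\infty$.

Every point of $[0,L]$ lies within a bounded distance of some $s_{2^i}$ with $2^i\le n$. The largest oscillation of $W$ over $O(L)$ intervals of bounded length has mean $O(\sqrt{\log L})$. So (S11) gives $\mathbb E\min_{k=2^i\le n}\Gamma_k\le L+\mathcal M+C\sqrt{\log L}$, and Lemma S2 yields
$$\mathcal I/p\le L+\mathcal M+C\log L.$$
The three steps prove (8).

*Step 4: the three regimes.* For $\beta>1$, the all-time minimum of the drifting Brownian motion in (8) has mean $-\beta^2/(\beta^2-1)$, so $\mathcal M=O(1)$. For $\beta<1$, time reversal from $L$ and the same bound give $\mathcal M=(\beta^2-1)L+O(1)$. For $\beta=1$, the reflection principle gives $\mathcal M=-2\sqrt{L/\pi}$. Combining these values with Proposition 1(iii) proves (9). ∎
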